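# One Memory Law for Correctable Visual Continuation at Every Archive Size and Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A visual continuation system must compress its past before it learns which explanations a later view will reject. Zhang, Tian, Wang and Song determined the memory this takes for sparse vector archives, and for dense ones when the observation margin is small. We determine it up to constant factors for every archive size and every margin, in all fixed dimensions and over their whole smoothness range. One formula covers deterministic and randomized encoders. It shows that memory tracks the number of candidates between the sparse and dense extremes, that wide regions must retain interior points, and that the cost of a region's outline saturates once the margin exceeds the disagreement bound. We also determine the memory needed without correction, and hence the exact order of the correction overhead.

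## 1. Introduction

An object hidden for many frames can have several plausible positions. Known actions move all of these explanations, and a later view discards some of them. The frames generated next should agree with the explanations that remain, although the images that suggested them are no longer available.

Zhang et al. [1] turned this situation into a question about bits. Their main theorem gives matching bounds for vector states in two regimes. In the sparse regime there are fewer candidates than separately observable regions. In the dense regime every region is full, and the observation margin is so small that the renderer is nearly affine on each region. Both results require the margin to be smaller than the disagreement bound. The theorem leaves intermediate archive sizes and larger margins undetermined.

Each missing case needs a new ingredient. A partly filled region can be cheaper to describe than either a list of points or a general convex shape. In a wide region, a curved renderer can peak at an interior candidate, so the hull is insufficient. When the margin exceeds the disagreement bound, steep renderers are permitted only along directions in which the candidates form a thin set. Those directions change as the stream continues.

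Our contributions are:

- We prove a single memory law, with matching deterministic upper and randomized lower bounds, for all archive sizes, margins and action horizons.
- We construct a streaming code whose length adapts to the number of candidates in a region and to the renderers that those candidates still permit.
- We prove the matching law without correction and locate the margin at which correction stops costing extra memory.

## 2. Related Work

**Correctable memory.** The model is that of [1], whose bounds are the best we know of. We reuse its occupied cells and quantized distance probes. Our converses extend its use of prefix-coded addresses, radial perturbations and oracle midpoints.

**Convex approximation.** Exterior probes and the entropy of convex functions go back to Dudley [2] and Bronshtein [3]. Our count of affine pieces is a functional analogue of the cap covering of Arya, da Fonseca and Mount [4], and it uses Minty's parametrization [5]. Thin bodies are known to admit smaller approximations [6, 7]. We prove the version needed for curved queries.

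**Streaming extent summaries.** Merging summaries with summable errors [8], doubling coordinate frames [9] and grouping data by age [10] are established tools. Streaming kernels of optimal size in the plane appear in [11], and of nearly optimal size in higher dimensions in [12]. Those bounds count points, whereas we count bits. Wang et al. [13] save bits by encoding data relative to a coarse summary. Our frames serve a similar purpose and are maximal-determinant bases, as in [14]. We also use the classical device of dithering a quantizer [15].

## 3. The Correction Problem

We restate the model of [1].

### 3.1. Archives, filters and excess

States lie in $X=[0,1]^d$. An episode inserts at most $n$ candidates into an archive $V$, interleaved with actions that are applied to every archived candidate. At most $H$ actions are *clipped expansions*
$$x\mapsto[2x-b]_{[0,1]^d},\qquad b\in\{0,1\}^d .$$
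Any number are *assignments*, in which each output coordinate equals $0$, $1$, some $x_i$ or some $1-x_i$.

A query consists of a closed correction $C\subseteq X$ and frames $G_j:X\to[0,1]^{P_j}$, $1\le j\le T$. Every pixel is $J$-Lipschitz. When $1<s\le2$, its gradient is also $(s-1)$-Hölder with constant $M$. When $s=1$, nothing further is assumed.

The set $V\cap C$ must be nonempty. The correction must also be *$\gamma$-stable*: for each $v\in V$, the points of $X$ at distance less than $\gamma$ from $v$ lie all inside or all outside $C$. With $\|z\|_P=\|z\|_2/\sqrt P$, set
$$L^C(V,x)=\max_{v\in V\cap C}\max_j\|G_j(v)-G_j(x)\|_{P_j}^2,\qquad r_C^2=\min_{y\in C}L^C(V,y).$$
A minimizer is an *oracle state*. An output $x\in C$ has *excess* $L^C(V,x)-r_C^2$.

### 3.2. What is charged to memory

Between inputs, the encoder holds one of at most $2^B$ packets. The parameters, the clock and the current input are free, and computation is unrestricted. The query is revealed after encoding. At every prefix, the output must have excess at most $\delta$ whenever $r_C\le\sigma$. A randomized scheme may use public coins, and must meet this bound in expectation for each fixed episode and query.

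Write $B^{\rm ref,det}$ and $B^{\rm ref,rand}$ for the least budgets. Write $B^{\rm unc,det}$ and $B^{\rm unc,rand}$ when only $C=X$ is allowed. Let
$$q=\delta/\sigma,\qquad \Psi(K,n)=n\log_2(1+K/n).$$
Implied constants depend only on $d,s,J,M$.

## 4. Memory at Every Size and Margin

### 4.1. The memory law

Actions and corrections can isolate about $N$ regions, and each region carries about $W$ independent features:
$$N=2^{dH}\gamma^{-d},\qquad W=\underbrace{\Big(1+\frac{\min\{\gamma,\sigma\}}{q}\Big)^{(d-1)/2}}_{\text{outline}}+\underbrace{\gamma^dq^{-d/s}}_{\text{interior}} .$$

**Theorem 1 (Memory law).** *Fix $d\ge1$, $1\le s\le2$ and $J,M>0$. There is $c>0$ such that, for all integers $H\ge0$ and $n\ge2$, all $0<\gamma,\sigma\le1$ and all $0<\delta\le c\sigma^2$,*
$$B^{\rm ref,rand}\asymp B^{\rm ref,det}\asymp\Psi(NW,n)+\min\{n,N\}\log_2(1+\gamma/q),\tag{1}$$
$$B^{\rm unc,rand}\asymp B^{\rm unc,det}\asymp\Psi(2^{dH}q^{-d/s},n).\tag{2}$$

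The matching laws of [1] are special cases. For $n\le N$, Eq. (1) has order $n\log_2(1+N/n)+n\log_2(1+\gamma/q)$, which is their sparse law. For $\gamma\le\min\{\sigma,q^{1/s}\}$, it gives their dense law when $d\ge2$ and $n\ge NW$, and their scalar law when $d=1$. For uncorrected memory, [1] gives the upper bound $O(q^{-d/s})$ for static streams.

Table 1 shows cases in which neither earlier code is optimal.

**Table 1. Examples with $d=s=2$ and $H=0$.** The earlier bound is the better of the grid code and the geometric code of [1], with the latter run at the largest margin it supports.

| Setting | Earlier upper bound | Exact order |
|---|---|---|
| $\sigma$ fixed, $\gamma\asymp q^{1/2}$, $n\asymp q^{-5/4}/\log(1/q)$ | $n\log(1/q)$ | $n\log\log(1/q)$ |
| $\sigma$ fixed, $\gamma=q^{1/3}$, $n$ large | $q^{-5/4}$ | $q^{-1}$ |
| $\sigma=q^{1/2}$, $\gamma=q^{2/5}$, $n$ large | $q^{-5/4}$ | $q^{-21/20}$ |

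**Corollary (Cost of correction).** *If also $d\ge2$, $q\le\gamma\le\sigma$ and $n\ge NW$, then for every $H$,*
$$\frac{B^{\rm ref}}{B^{\rm unc}}\asymp1+\Big(\frac{\gamma_*}{\gamma}\Big)^{(d+1)/2},\qquad\gamma_*=q^{(2d/s-d+1)/(d+1)} .$$

In this range, correction costs only a constant factor exactly when $\gamma\gtrsim\gamma_*$. For bounded curvature, $\gamma_*=q^{1/(d+1)}$. At $\gamma\asymp q^{1/s}$ the ratio is $q^{-(d-1)(s-1)/(2s)}$, so the lower estimate for this ratio in [1] is sharp.

### 4.2. A cell code that adapts to count and shape

The upper bound reduces to maximizing quadratics over the candidates in one cell. Write $\phi[U]=\max_{u\in U}\phi(u)$. Given $\alpha\ge1$ and $\rho\ge\beta\ge1$, call a polynomial $\phi$ of degree at most two *admissible* for a finite set $U\subset[0,1]^d$ if
$$\|\nabla\phi\|\le\alpha\ \text{ on }[0,1]^d,\qquad\|\nabla^2\phi\|\le\beta,\qquad\max_U\phi-\min_U\phi\le\rho .$$
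The last condition expresses bounded disagreement. Put $w=\rho^{(d-1)/2}+\beta^{d/2}$.

**Theorem 2 (Cell summary).** *There is a deterministic insertion-only summary that, after $k\ge1$ insertions forming a set $U$, has a prefix-free description of*
$$O\big(\log(2\alpha)+\Psi(w,k)\big)$$
*bits and determines $\phi[U]$ to within $O(1)$ for every $\phi$ admissible for $U$. The constants depend only on $d$.*

**Few candidates.** We record rounded squared distances from $O(w)$ anchors to the candidates. With suitable rounding thresholds, $k$ points produce only $2^{O(\Psi(w,k))}$ records when $d\ge2$.

**Changing shape.** Distances are measured in a frame fitted to the candidates seen so far. Old candidates form a thin set in a much later frame, so they can be recompressed more accurately at low cost.

**Actions.** We keep one summary for each possible assignment, so an assignment only copies summaries. Expansions are logged and applied at readout. Supplement Sec. B gives the full construction.

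### 4.3. Why each term is needed

Corrections reveal which regions are occupied. Bumps of height about $q$ and width about $q^{1/s}$ reveal interior occupancy. Linear renderers reveal the radial positions of candidates in a ball of radius about $\min\{\gamma,\sigma\}$, and fewer candidates leave room for longer radial labels. Finally, an isolated candidate has no disagreement, so its position can be read across the full margin. Supplement Sec. C turns each observation into a randomized lower bound.

## 5. Conclusion

One formula gives the memory needed for later correction at every archive size and margin. It separates the costs of locating a region, describing its outline and describing its interior. We keep the accuracy assumption $\delta\le c\sigma^2$ of [1]. Our encoder and readout use exhaustive search, so the result concerns stored bits and makes no claim about running time.

---

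# Supplementary Material

Section A collects properties of $\Psi$. Section B proves Theorem 2 and the upper bound in Eq. (1). Section C proves the randomized lower bounds. Section D completes Theorem 1 and derives the corollary.

## A. Counting Conventions

The function $\Psi$ is nondecreasing in each argument, concave and homogeneous of degree one. Scaling either argument by a constant therefore changes it by a constant factor, and
$$\sum_i\Psi(K_i,k_i)\le\Psi\Big(\sum_iK_i,\sum_ik_i\Big).\tag{A.1}$$
Directly from the definition,
$$\min\{K,k\}\le\Psi(K,k)\le2K,\qquad\Psi(K+K',k)\le\Psi(K,k)+\Psi(K',k).\tag{A.2}$$
For $K,k\ge1$, a $K$-element set has $2^{O(\Psi(K,k))}$ subsets of size at most $k$.

For $0<\vartheta\le1$,
$$\Psi(K,\min\{k,\vartheta K\})\le2\Psi(\sqrt\vartheta K,k),\tag{A.3}$$
because $1+x\le(1+\sqrt\vartheta x)^2$ whenever $x\ge1/\vartheta$.

For integers $a,m\ge1$, real $Q>0$ and $k=\max\{1,\lfloor a/m\rfloor\}$,
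$$\Psi(mQ,a)\le\Psi(m,a)+2\min\{a,m\}\Psi(Q,k).\tag{A.4}$$
If $a\le m$, this follows from $1+mQ/a\le(1+m/a)(1+Q)$. Otherwise $\Psi(mQ,a)=m\Psi(Q,a/m)\le2m\Psi(Q,k)$.

## B. The Finite Archive

### B.1. Entropy with few affine pieces

We use two classical facts.

- The convex functions on a fixed cube in $\mathbb R^D$, with fixed bounds on their values and Lipschitz constants, have a sup-norm $\epsilon$-net of size $2^{O(\epsilon^{-D/2})}$ for $0<\epsilon\le1$ [3].
- A nonnegative affine function on a compact convex set of dimension at most $D$ is everywhere at most $D+1$ times its value at the centroid. This is the Minkowski–Radon inequality [16]. Centroids are taken within the affine hull.

**Lemma B.1.** *Fix $D\ge1$ and a bound on coefficients. For $k\ge1$ and $0<\epsilon\le1$, the maxima of at most $k$ affine functions on $[-2,2]^D$ are covered by $2^{O(\Psi(\epsilon^{-D/2},k))}$ sup-norm balls of radius $\epsilon$.*

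*Proof.* If $k\ge\epsilon^{-D/2}$, use the first fact and (A.2). Otherwise put $\kappa=k^{-2/D}>\epsilon$. The first fact gives $2^{O(k)}$ continuous convex functions $g$ such that every $f$ in our class satisfies $g\le f\le g+\kappa$ for one of them. Fix $g$.

Let $\mathcal L$ consist of the affine functions $\ell\le g+\kappa$ that obey the coefficient bound and for which $Z_\ell=\{z\in[-2,2]^D:\ell(z)\ge g(z)\}$ is nonempty. This set is compact and convex. Let $z_\ell$ be its centroid. The vectors $z_\ell+\nabla\ell$ are bounded, so $\mathcal L$ splits into $O(\kappa^{-D/2})=O(k)$ classes within which they differ by at most $\sqrt\kappa$.

Take $\ell,\ell'$ in one class and put $\psi=\ell-\ell'$. Then $\psi\ge-\kappa$ on $Z_\ell$ and $\psi\le\kappa$ on $Z_{\ell'}$. Since $a\cdot b\le\|a+b\|^2/4$,
$$\psi(z_\ell)-\psi(z_{\ell'})=(\nabla\ell-\nabla\ell')\cdot(z_\ell-z_{\ell'})\le\kappa/4 .$$
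Hence $\psi(z_\ell)\le2\kappa$. The centroid inequality for $\psi+\kappa$ gives $|\ell-\ell'|\le3(D+1)\kappa$ on $Z_\ell$.

Let $Z$ be the union of the sets $Z_\ell$ over the class. By the triangle inequality, the class has diameter at most $6(D+1)\kappa$ in the seminorm $\sup_Z|\cdot|$. Affine functions form a space of dimension $D+1$, so the class contains an $\epsilon$-net of size $O((\kappa/\epsilon)^{D+1})$ for this seminorm. Outside $Z$, every member of the class lies below $g$. Replacing $\ell$ by its net point thus changes $\max\{g,\ell\}$ by at most $\epsilon$ everywhere.

Together the nets have $O(k(\kappa/\epsilon)^{D+1})$ members. Each $f$ assigned to $g$ is the maximum of $g$ and at most $k$ members of $\mathcal L$. It is therefore approximated by choosing at most $k$ net members. The logarithm of the number of choices, including the choice of $g$, is
$$O\big(k+k\log(\kappa/\epsilon)\big)=O\big(\Psi(\epsilon^{-D/2},k)\big).\qquad\square$$

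### B.2. Probes and their profiles

Let $\rho\ge\beta\ge1$ and $\beta^{-1/2}\le t\le1$, with $t=1$ if $d=1$. Put $R_t=[-1,1]^{d-1}\times[-t,t]$. Assign weights to the following *parts* of $2R_t$:

- the solid box has weight $\beta$;
- each facet normal to one of the first $d-1$ axes has weight $\rho$;
- the two remaining facets have weight $t\rho$.

In a part of weight $\omega$, choose a grid of *anchors* that comes within $\omega^{-1/2}$ of every point of the part. The number of anchors is
$$O\big(t\beta^{d/2}+t\rho^{(d-1)/2}+(t\rho)^{(d-1)/2}\big)=O(\sqrt t\,w).$$
For an anchor $z$ of weight $\omega$, define $p_z(U)=\omega\operatorname{dist}(z,U)^2$. All sets $U$ below are finite and nonempty.

**Lemma B.2.** *Let $U,U'\subset R_t$ satisfy $p_z(U)\le p_z(U')+1$ for all anchors. Let $\phi$ be quadratic with $\|\nabla^2\phi\|\le\beta$. Suppose that, on $R_t$, $|\partial_i\phi|\le\rho$ for $i<d$ and $|\partial_d\phi|\le t^2\rho$. Then $\phi[U]\ge\phi[U']-3$.*

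*Proof.* Fix $x\in U'$ and $g=\nabla\phi(x)$. Take the least $\lambda\ge\beta$ for which $y=x+g/(2\lambda)$ lies in $2R_t$. If $\lambda>\beta$, then $y$ lies on a facet. A facet normal to axis $i<d$ forces $|g_i|\ge2\lambda$, so $\lambda\le\rho$. A facet normal to axis $d$ forces $|g_d|\ge2\lambda t$, so $\lambda\le t\rho$.

In every case $y$ belongs to a part of weight $\omega\ge\lambda$. Choose an anchor $z=y+e$ of that part with $\|e\|^2\le1/\omega$. Some $u\in U$ satisfies $\|z-u\|^2\le\|z-x\|^2+1/\omega$. With $v=u-x$, this gives
$$\frac{g\cdot v}{\lambda}\ge\|v\|^2-2e\cdot v-\frac1\omega\ge\frac{\|v\|^2}2-\frac3\omega .$$
Therefore $\phi(u)-\phi(x)\ge g\cdot v-\beta\|v\|^2/2\ge-3$. $\square$

Let $\mathcal Q(\rho,\beta)$ denote the quadratics with $\|\nabla\phi(0)\|\le\rho$ and $\|\nabla^2\phi\|\le\beta$.

**Lemma B.3 (Profiles).** *There is a map $\pi$ from nonempty finite subsets of $[-1,1]^d$ to integer vectors with the following properties.*

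1. *$\pi(U\cup U')$ is the coordinatewise minimum of $\pi(U)$ and $\pi(U')$.*
2. *If $\pi(U)=\pi(U')$, then $|\phi[U]-\phi[U']|=O(1)$ for all $\phi\in\mathcal Q(\rho,\beta)$.*
3. *One prefix-free code describes the profile of every set of at most $k$ points in $O(\Psi(w,k))$ bits, simultaneously for all $k\ge1$. For $d=1$, add $O(\log\rho)$ bits.*

*Proof.* Take $t=1$, and let $K=O(w)$ be the number of anchors. Define $\pi(U)_z=\lfloor p_z(U)+\xi_z\rfloor$, with offsets $\xi_z\in[0,1)$ to be chosen. Property 1 is immediate. Property 2 follows by applying Lemma B.2 to $\phi/(1+\sqrt d)$ in both directions.

Fix $k\le K$ and put $\eta=k/K$. For $|U|\le k$, the function
$$\|z\|^2-\operatorname{dist}(z,U)^2=\max_{u\in U}(2z\cdot u-\|u\|^2)$$
has at most $k$ affine pieces with bounded coefficients. Apply Lemma B.1 at precision $\eta/\omega$ on each part of dimension $D\ge1$ and weight $\omega$. Since $\omega^{D/2}\le w$, the vectors $(p_z(U))_z$ are covered by $M_k$ cubes of radius $\eta$, where
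$$\log M_k\lesssim\Psi\big(w(K/k)^{d/2},k\big)\lesssim\Psi(w,k).$$
For $d=1$, the two facets are points. They add $O(\log(\rho/\eta)+1)=O(\log\rho+\Psi(w,1))$ to this bound.

Choose the offsets independently and uniformly. On a randomly shifted interval of length $2\eta$, the floor function takes $1+2\eta$ values in expectation. The number $S_k$ of profiles of sets with at most $k$ points thus satisfies
$$\mathbb ES_k\le M_k(1+2\eta)^K\le M_ke^{2k}.$$
Some choice of offsets has $\sum_{k\le K}2^{-k}S_k/(M_ke^{2k})\le1$. Fix this choice publicly. Then $\log S_k\le\log M_k+O(k)$ for all $k\le K$, and $k\lesssim\Psi(w,k)$ in this range.

Keeping one nearest point per anchor preserves a profile, so $S_k=S_K$ for $k>K$. Finally, list the profiles by the least size of a set producing them. Encode position $i$ in this list with a prefix-free word of length $O(1+\log i)$. $\square$

**Lemma B.4 (Thin sets).** *Let $d\ge2$, $0<\tau\le1$ and $U\subset[-1,1]^d$. Suppose $|v\cdot u|\le\sqrt d\,\tau$ on $U$ for some unit vector $v$. Then some $U_0\subseteq U$ of size $O(\max\{\tau^{1/6},\beta^{-1/4}\}w)$ satisfies $\phi[U_0]\ge\phi[U]-O(1)$ for all $\phi\in\mathcal Q(\rho,\beta)$.*

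*Proof.* Put $t=\max\{\tau^{1/3},\beta^{-1/2}\}$. Choose an orthogonal matrix $\Omega$ with $\Omega e_d=v$, and let $S=\sqrt d\,\Omega\operatorname{diag}(1,\dots,1,t^2)$. Then $S^{-1}U\subset R_t$, because $\tau/t^2\le t$.

After division by a constant depending only on $d$, the polynomial $\phi\circ S$ satisfies the hypotheses of Lemma B.2. Keep a nearest point of $S^{-1}U$ for each of the $O(\sqrt t\,w)$ anchors, and map these points back by $S$. $\square$

### B.3. Proof of Theorem 2

For $d=1$, store the profile with parameters $(\max\{\alpha,\beta\},\beta)$. This suffices because $w=1+\sqrt\beta$ and $\log\beta\lesssim\Psi(w,1)$.

Let $d\ge2$. Replace $\beta$ by $\max\{\beta,\rho^{1-1/d}\}$. This preserves $\beta\le\rho$, enlarges the admissible class and at most doubles $w$. We now have $w\le2\beta^{d/2}$. All choices below follow fixed public rules.

**Frames.** Round the first point $u_1$ down to the grid $\alpha^{-1}\mathbb Z^d$. Store the result and translate it to the origin. Then $U\subset[-1,1]^d$ and $u_1\in dK_0$, where $K_0=\operatorname{conv}\{\pm e_i/\alpha\}$.

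We construct symmetric polytopes $K_0\subset K_1\subset\cdots$. Let $T_j$ maximize $|\det T_j|$ among matrices with columns in $K_j$. Convexity and Cramer's rule give
$$T_j\{x:\|x\|_1\le1\}\subseteq K_j\subseteq T_j[-1,1]^d.\tag{B.1}$$

*Phase $j$* continues while arriving points lie in $5dK_j$. A point $x\notin5dK_j$ has $\|T_j^{-1}x\|_\infty>5$. When such a point arrives, round $dT_j^{-1}x$ to a nearest integer vector $\nu_j$, so that $\|\nu_j\|_\infty\ge5d$. Set
$$y=T_j\nu_j/(2d),\qquad K_{j+1}=\operatorname{conv}(K_j\cup\{\pm y\}).$$
By (B.1), $x-2y\in K_j$. Hence $x\in3K_{j+1}$, and we take $x$ as the first point of phase $j+1$. Also, $y$ is the midpoint of $x$ and a point of $K_j$. By induction,
$$K_j\subseteq\operatorname{conv}(K_0\cup U\cup-U)\subseteq[-1,1]^d.\tag{B.2}$$

Replacing a suitable column of $T_j$ by $y$ shows that
$$\frac{|\det T_{j+1}|}{|\det T_j|}\ge\frac{\|\nu_j\|_\infty}{2d}\ge2.\tag{B.3}$$
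All these determinants lie between $\alpha^{-d}$ and $d^{d/2}$ in absolute value. The current phase index $m$ and the sum $\sum_j\log\|\nu_j\|_\infty$ are therefore $O(\log2\alpha)$. We store all the $\nu_j$ in $O(\log2\alpha)$ bits. They determine every $K_j$ and every *frame* $E_j=5dT_j$.

Let $\phi$ be admissible for the current set $U$, and put $g=\nabla\phi(0)$. We have $|g\cdot v|\le1$ on $K_0$. For $u\in U$, we have $|g\cdot(u-u_1)|\le\rho+d\beta$. By (B.2), $|g\cdot v|=O(\rho)$ on every $K_j$, and $\|E_j\|=O(1)$. Consequently
$$\phi\circ E_j\in\mathcal Q(O(\rho),O(\beta))\qquad(0\le j\le m).\tag{B.4}$$

**Blocks.** A level-$i$ block is an interval of phases $I=\{a2^i,\dots,(a+1)2^i-1\}$, with $a\ge0$ an integer. Write $e=\max I$, and let $k_I$ count the insertions in these phases. Put $j(I)=e$ if $i=0$, and $j(I)=e+2^i$ otherwise. The block is created when phase $j(I)$ opens.

Let $\pi_i$ be the profile map with parameters $((i+1)^2\rho,(i+1)^2\beta)$. Its size parameter is at most $w_i=(i+1)^dw$. A level-$i$ block stores a value $\pi_i(E_{j(I)}^{-1}S)$ for some $S\subset5dK_e$. Its *representative* is a smallest subset of $5dK_e$ giving the same value. The stored data determine this representative.

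At level zero, $S$ is the set of points in the phase. Property 1 of Lemma B.3 maintains its profile under insertion.

To create a block at level $i\ge1$, take the union of the representatives of its two halves and apply $E_{j(I)}^{-1}$. The result lies in
$$[-1,1]^d\cap T_{j(I)}^{-1}T_e[-1,1]^d .$$
By (B.3), the matrix $T_{j(I)}^{-1}T_e$ has a singular value at most $\tau=2^{-2^i/d}$. Thus Lemma B.4 applies, with the level-$i$ parameters. It selects $O(\vartheta_iw_i)$ points, where
$$\vartheta_i=\max\{2^{-2^i/(6d)},\beta^{-1/4}\}.$$
Store the profile of the selected points and delete the two halves.

The live blocks partition the phases $0,\dots,m$ and are determined by $m$. A live level-$i$ block satisfies $e\le m<e+3\cdot2^i$. Hence each level has at most three live blocks, and only levels with $2^i\le m+1$ occur.

**Accuracy.** By (B.4), the level-$i$ lemmas apply to a constant multiple of $(i+1)^2\phi\circ E_{j(I)}$. Selecting points and passing to a representative therefore changes the maximum of $\phi$ by $O((i+1)^{-2})$. The error for a union is at most the larger of the two errors. Summing over levels, the live representatives give $\phi[U]$ to within $O(1)$.

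**Bits.** By induction, every representative has at most $k_I$ points. Lemma B.3 and (A.3) bound the cost of a block by $O(\Psi(\sqrt{\vartheta_i}\,w_i,k_I))$. This also holds at level zero, where $\vartheta_0$ is bounded below. By (A.1), all live blocks together cost $O(\Psi(\Sigma,k))$ bits, where
$$\Sigma=\sum_{\rm live}\sqrt{\vartheta_i}\,w_i\lesssim w+w\beta^{-1/8}\log_2^{d+1}(m+2).$$

If $\beta^{1/8}\ge\log_2^{d+1}(m+2)$, the last term is at most $w$. Otherwise $w\le2\beta^{d/2}$ is bounded by a fixed power of $\log_2(m+2)$, up to a constant, and the last term is $O(m+1)$. Thus $\Sigma\lesssim w+m$. By (A.2), the blocks cost $O(\Psi(w,k)+m)$ bits. Adding the frames proves Theorem 2. $\square$

### B.4. Transport under actions

Let $h$ be the largest power of two with $\sqrt d\,h<\gamma$. Expansions divide the episode into at most $H+1$ *epochs*. An epoch with $r$ expansions still allowed uses dyadic cells of side $h2^{-r}$.

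The *table* of a list of points assigns each point to one containing cell by a fixed rule. For each occupied cell, it stores the summary of Theorem 2 in normalized cell coordinates. The parameters are chosen in Sec. B.5.

Assignments form a set of $(2d+2)^d$ maps that contains the identity and is closed under composition. Let $Y$ list the candidates inserted during the current epoch, in their present positions. For each assignment $A$, register $A$ holds the table of $A(Y)$. The updates are as follows.

- On insertion of $x$, insert $A(x)$ into register $A$.
- On an assignment $A'$, simultaneously replace every register $A$ by the old register $A\circ A'$.
- Just before an expansion, freeze the identity register, discard the others and start empty registers.

We also log the composite assignment and the closing expansion of each epoch. This takes $O(H+1)$ bits.

Each action is affine on a closed dyadic cell of side at most $1/2$. An assignment maps that cell into one of equal side and does not increase sup-norm distances. An expansion maps it into one of twice the side and at most doubles those distances. For each occupied cell of a frozen table or of the identity register, the log therefore determines an affine map $\Phi:[0,1]^d\to X$ such that
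$$\|\Phi u-\Phi u'\|_2\le\sqrt d\,h\|u-u'\|_\infty,\qquad V=\bigcup_{\rm cells}\Phi(U).\tag{B.5}$$
Here $U$ is the cell's normalized set of points. The image of $\Phi$ has diameter less than $\gamma$ and contains a candidate. A stable correction thus keeps or rejects the whole image.

All tables together have $O(N)$ cells and hold $O(n)$ insertions. Naming the occupied cells takes $O(\Psi(N,n))$ bits, which also absorbs the log. By (A.1), the packet has length
$$O\big(\Psi(Nw,n)+\min\{n,N\}\log(2\alpha)\big)\tag{B.6}$$
at every prefix.

### B.5. Readout and visual error

Let $q_0=c_0q$, where $c_0>0$ will depend only on $d$. Put
$$\mu=\frac{(J+M)\gamma^s}{q_0},\qquad\beta=1+2\mu^{2/s},$$
$$\alpha=\frac{J\gamma}{q_0}+\sqrt d\,\beta,\qquad\rho=\frac{\min\{J\gamma,2\sigma\}}{q_0}+2+d\beta .$$
Then $w\lesssim W$ and $\log(2\alpha)\lesssim1+\log(1+\gamma/q)$. Hence (B.6) is within the bound in Eq. (1).

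Given a query, the readout chooses any episode that produces the stored packet and satisfies the promises of stability, nonemptiness and disagreement. The true episode is one such choice. The readout returns an oracle state $\hat x$ for the chosen archive $V'$.

The archives $V$ and $V'$ have the same surviving cells and the same maps $\Phi$. Fix a surviving cell, with normalized sets $U$ and $U'$. For a frame $j$ and a vector $\theta$ with $\|\theta\|_{P_j}\le1$, define
$$f(u)=\frac1{q_0P_j}\sum_p\theta_pG_{j,p}(\Phi u).$$
The weights $|\theta_p|/P_j$ sum to at most one. By (B.5) and the disagreement promise, $f$ varies by at most $\min\{J\gamma,2\sigma\}/q_0$ on each of $U$ and $U'$.

Let $x$ maximize $f$ on $U'$. Take $g=\nabla f(x)$ if $s>1$, and $g=0$ if $s=1$. On the unit cube,
$$|f(u)-f(x)-g\cdot(u-x)|\le\mu\|u-x\|^s\le1+\tfrac\beta2\|u-x\|^2 .$$
The quadratic $\phi(u)=f(x)+g\cdot(u-x)-\frac\beta2\|u-x\|^2$ therefore satisfies $-1\le f-\phi\le1+d\beta$. It is admissible for both $U$ and $U'$. Their summaries coincide, so Theorem 2 gives
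$$f[U]\ge\phi[U]-1\ge\phi[U']-O(1)\ge f[U']-O(1).$$
The reverse inequality follows by symmetry.

The image norm is the maximum of these linear tests over $\theta$. Maximizing also over frames and surviving cells, and taking $c_0$ small, we obtain
$$\Big|\sqrt{L^C(V,y)}-\sqrt{L^C(V',y)}\Big|\le q/8\qquad(y\in C).$$
It follows that $\sqrt{L^C(V,\hat x)}\le r_C+q/4$. Since $q\le\sigma$, the excess is at most $\sigma q/2+q^2/16\le\delta$. This proves the deterministic upper bound in Eq. (1).

## C. Information Lower Bounds

Decreasing $\sigma$ by a constant factor makes the task easier and changes the claimed rates by a constant factor. We may therefore assume that $\sigma$ is sufficiently small. We then choose $c$ so that $q/\sigma=\delta/\sigma^2$ is sufficiently small.

### C.1. Reading labels from a packet

Put $a=n-1\ge n/2$. Each hard episode first inserts at most $a$ hidden points, and then inserts the origin until there have been $n$ insertions. The clock and the current input then carry no information.

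The hidden points encode independent uniform labels with alphabet sizes $L_i\ge2$. Suppose each label can be recovered with error at most $1/8$ from the packet, the coins and the preceding labels, by simulating actions and a query. Fano's inequality bounds its conditional entropy by $h_2(1/8)+\frac18\log_2L_i\le\frac34\log_2L_i$. The chain rule gives
$$B\ge\tfrac14\sum_i\log_2L_i.\tag{C.1}$$

Let $Z=[1/3,2/3]^d$ and $X_0=X\setminus(1/4,3/4)^d$. Fix smooth functions $\psi,\chi:X\to[0,1]$ with the following values:

- $\psi=1$ on $\partial X$, and $\psi=0$ on $[1/4,3/4]^d$;
- $\chi=1$ on $Z$, and $\chi=0$ on $X_0$.

Call a smooth function $f$ *tame* if $|f|\le\lambda$ and $\|\nabla f\|\le\lambda$ on $X$ and, when $s>1$, its gradient has $(s-1)$-Hölder constant at most $\lambda$. We fix $\lambda\le\min\{J,1/4\}$ so small that, for every tame $f$ and every $\sigma\le\lambda$,
$$G=\tfrac12-\sigma\psi+\chi f$$
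is a permitted pixel.

**Lemma C.1.** *Suppose the archive consists of a set $Y\subset Z$ and a nonempty subset of $\partial X$. Let $C'=X$, or let $\gamma\le1/12$ and let $C'$ be closed and $\gamma$-stable for $Y$. Let $f$ be tame, with $|f|\le\sigma/2$ on $Y\cap C'$. With probability at least $7/8$, one query decides whether $Y\cap C'$ is empty and, if it is not, finds $f[Y\cap C']$ to within $32q$. When $C'=X$, the query is uncorrected.*

*Proof.* Query $G$ with the stable correction $C=X_0\cup C'$. Let $b=f[Y\cap C']$, or $b=-\sigma$ if this set is empty. The extreme surviving intensities are $\frac12-\sigma$ and $\frac12+b$. Their midpoint is attained in $X_0$, where $G$ takes every value in $[\frac12-\sigma,\frac12]$. Hence $r_C=(b+\sigma)/2\le\sigma$.

For an output $\hat x$, put $\hat b=2G(\hat x)-1+\sigma$. Its excess is
$$r_C|\hat b-b|+\tfrac14|\hat b-b|^2 .$$
By Markov's inequality, this is at most $8\delta$ with probability at least $7/8$. On that event $|\hat b-b|\le\sqrt{32\delta}<\sigma/4$, which separates $b=-\sigma$ from $b\ge-\sigma/2$. In the second case $r_C\ge\sigma/4$, so $|\hat b-b|\le32q$. $\square$

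### C.2. Addresses and occupancy

A suitable sequence of $r$ expansions maps a chosen dyadic cube of depth $r$ onto $X$. It sends all points outside that cube to $\partial X$, where later expansions keep them. The origin stays fixed. We call this *selecting* the cube. Put $A=2^{dH}$.

**Addresses.** Let $a'=\min\{a,A\}$, $r=\lceil(\log_2a')/d\rceil\le H$ and $l=\lfloor(H-r)/2\rfloor$. In each of $a'$ fixed cubes of depth $r$, place a point with local coordinates $(y,1/3,\dots,1/3)$. Here $y=0.y_0y_1\dots y_l111\dots$ in base four, with independent labels $y_i\in\{1,2\}$.

To read $y_i$, select the cube and use $2i$ further expansions to remove the known digits. The point then lies in $Z$. Its first coordinate is at most $5/12$ if $y_i=1$, and at least $7/12$ if $y_i=2$. Lemma C.1 with $C'=X$ and $f=\sigma x_1/2$ distinguishes these cases, because $\sigma/12>64q$. Thus, even without correction,
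$$B\gtrsim a'(l+1)\gtrsim\Psi(A,a')\gtrsim\Psi(A,n).\tag{C.2}$$

**Site tests.** Suppose $Z$ contains $Q\ge2$ sites with the following property: when $Y$ consists of sites, Lemma C.1 can test whether $Y$ meets any specified set of sites.

Given $k\ge1$, put $k'=\min\{k,\lfloor Q/2\rfloor\}$ and $b=\lfloor\log_2(Q/k')\rfloor$. Form $k'$ disjoint groups of $2^b$ sites and occupy one site in each. One test reads any bit of any chosen index. This encodes $k'b\gtrsim\Psi(Q,k)$ bits.

Repeat the construction in the local coordinates of $\min\{a,A\}$ cubes of depth $H$, with $k=\max\{1,\lfloor a/A\rfloor\}$. Equations (C.1), (C.2) and (A.4) give
$$B\gtrsim\Psi(AQ,n).\tag{C.3}$$

**Interior sites.** Use a grid in $Z$ of spacing $\ell=c_1q^{1/s}\le1/3$. Fix a smooth bump $\zeta:\mathbb R^d\to[0,1]$ with $\zeta(0)=1$, supported in the ball of radius $1/2$. For a set $S$ of sites, let
$$f(x)=100q\sum_{z\in S}\zeta\big((x-z)/\ell\big).$$
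Its gradient is $O(q/\ell)$ and its Hessian is $O(q/\ell^2)$, so the Hölder constant of its gradient is $O(q/\ell^s)$. It is therefore tame when the constant $c_1$ is large enough. Also $100q\le\sigma/2$.

The value $f[Y]$ is $100q$ if $Y$ meets $S$, and zero otherwise. This is a site test with $C'=X$, so
$$B^{\rm unc,rand}\gtrsim\Psi(Aq^{-d/s},n).\tag{C.4}$$
The correction $X$ is stable for every $\gamma$, so the bound also holds for $B^{\rm ref,rand}$.

**Correctable sites.** For the rest of Sec. C, let $\gamma\le1/100$ and $B=B^{\rm ref,rand}$. Use a grid of spacing $5\gamma$ in $[2/5,3/5]^d$. A *slot* is the closed ball of radius $\gamma$ about one of its sites. Over all cubes of depth $H$, there are $m\asymp N$ slots.

Any union of closed balls of radius $2\gamma$ about sites is stable for points in slots. Using such a union as $C'$, with $f=0$, gives a site test. Hence
$$B\gtrsim\Psi(N,n)\ge\min\{n,N\}.\tag{C.5}$$

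### C.3. Outlines and positions

**Radial labels.** Put $R=\min\{\gamma,\sigma/2\}$, $\lambda'=\lambda/\sqrt d$ and $\Delta=100q/\lambda'$. Let $v_1,\dots,v_{k'}$ be unit vectors whose pairwise inner products are at most $1-\theta$, where $0<\theta\le1$. In a slot centered at $z$, place the points $z+r_iv_i$, with independent labels
$$r_i\in\{R,R-\Delta,R-2\Delta,\dots\}\cap[(1-\theta)R,R].$$
Each label has $1+\lfloor\theta R/\Delta\rfloor$ values.

To read $r_i$, select the cube, let $C'$ isolate the slot, and take $f(x)=\lambda'v_i\cdot(x-z)$. This function is tame, and $|f|\le\sigma/2$ at the slot's points. For $j\ne i$, we have $r_jv_i\cdot v_j\le(1-\theta)R\le r_i$. The maximum of $f$ is therefore $\lambda'r_i$. Its possible values are $100q$ apart, so Lemma C.1 recovers the label.

For $d\ge2$, a grid in a chart of the sphere provides such vectors with $\theta=c_d(k')^{-2/(d-1)}$, for every $k'\ge1$. Put $Q=(c_dR/\Delta)^{(d-1)/2}$ and $k=\max\{1,\lfloor a/m\rfloor\}$. If $Q\ge1$, take $k'=\min\{k,\lfloor Q\rfloor\}$. A slot then holds
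$$k'\log_2\big(1+\lfloor(Q/k')^{2/(d-1)}\rfloor\big)\gtrsim\Psi(Q,k)$$
bits. Filling $\min\{a,m\}$ slots and using (C.1), (C.5) and (A.4) gives $B\gtrsim\Psi(NQ,n)$. Since (C.5) already covers $Q<1$ and $d=1$, we obtain in all cases
$$B\gtrsim\Psi\Big(N\big(1+\min\{\gamma,\sigma\}/q\big)^{(d-1)/2},\,n\Big).\tag{C.6}$$

**Fine positions.** In any dimension, take $k'=\theta=1$ in $\min\{a,m\}$ slots. Together with (C.5), which handles $R<\Delta$, this gives
$$B\gtrsim\min\{n,N\}\log_2(1+R/q).\tag{C.7}$$

**Coarse positions.** Suppose $\gamma\ge\sigma$. In each of $\min\{a,m\}$ slots, place one point $u=z+te_1$, with $t\in\{0,\sigma,2\sigma,\dots\}\cap[0,\gamma]$. After selecting its cube, use the closed ball of radius $2\gamma$ about $z$ as the entire correction, and query $G(x)=\lambda x_1$.

Only $u$ survives, so $r_C=0$ and the excess is $\lambda^2(\hat x_1-u_1)^2$. With probability at least $7/8$, we have $|\hat x_1-u_1|\le\sqrt{8\delta}/\lambda<\sigma/2$, which identifies $t$. Therefore
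$$B\gtrsim\min\{n,N\}\log_2(1+\gamma/\sigma).\tag{C.8}$$
For $\gamma<\sigma$, this bound follows from (C.5).

**Combining the bounds.** By (A.2), Eqs. (C.4) and (C.6) give $B\gtrsim\Psi(NW,n)$. Since $1+\gamma/q\le(1+R/q)(1+2\gamma/\sigma)$, Eqs. (C.7) and (C.8) give the second term of Eq. (1). This proves its lower bound for $\gamma\le1/100$.

## D. Uncorrected Memory and the Cost of Correction

For $1/100\le\gamma\le1$, we have $N\asymp A$. We also have $W\asymp q^{-d/s}$, because $(d-1)/2\le d/s$. Moreover,
$$\min\{n,A\}\log_2(1+1/q)\lesssim\min\{n,A\}\log_2(1+q^{-d/s})\le\Psi(Aq^{-d/s},n).$$
The right sides of Eqs. (1) and (2) thus have the same order in this range. Equation (C.4) supplies the remaining lower bound in Eq. (1) and the lower bound in Eq. (2). The code of Sec. B with $\gamma=1$ supplies the upper bound in Eq. (2). Randomized memory never exceeds deterministic memory, so Theorem 1 follows. $\square$

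For the corollary, let $d\ge2$, $q\le\gamma\le\sigma$ and $n\ge NW$. Then $\log_2(1+\gamma/q)\lesssim W$, and Theorem 1 with (A.2) gives
$$B^{\rm ref}\asymp A\big(\gamma^{-(d+1)/2}q^{-(d-1)/2}+q^{-d/s}\big),\qquad B^{\rm unc}\asymp Aq^{-d/s}.$$
Their quotient has order $1+(\gamma_*/\gamma)^{(d+1)/2}$. $\square$
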